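# Slow Convergence of Splitting Methods for Linear Programming: an Analysis for Every Constraint Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Faust and Fawzi showed that, on a Gaussian linear program with $n$ variables and $m$ constraints, the local rate $r$ of Douglas-Rachford splitting (DRS) has $1-r^2$ of order $1/(m(n-m))$. We show that this slowness does not come from the randomness of the matrix, and that preprocessing the matrix cannot remove it. Fix any constraint matrix whose nonzero kernel vectors have $\Omega(m)$ nonzero entries, and any diagonal preconditioner. Then $1-r^2=O(1/(m(n-m)))$ at most bases, with an exponential tail. For box-constrained programs whose kernel and row space are almost Euclidean, this is the exact order for most right-hand sides, with the matrix and objective held fixed. In the same settings, every nonexpansive splitting scheme with one projection per step has local complexity $\Omega(\sqrt{m(n-m)})$, even with restarts and unlimited linear algebra on the matrix. When $m$ is proportional to $n$, a preconditioner needs $\Omega(n)$ bits of information about the optimal basis to give a dimension-free rate. The proofs rest on an exchange identity which prevents well-conditioned bases from having many well-conditioned neighbours.

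## 1. Introduction

We consider linear programs (LPs) of the form

$$\text{minimise}\quad\langle c,x\rangle\quad\text{s.t.}\quad Ax=b,\quad x\in C. \tag{1}$$

Here $A\in\mathbb R^{m\times n}$ has rank $m$, with $1\le m<n$. The set $C$ is a *box*: a product of closed intervals $C_i\ne\mathbb R$ with nonempty interior. Standard form corresponds to $C=\mathbb R^n_+$. We write $L=\ker A$, and $\Pi$ denotes Euclidean projection.

Large instances of (1) are increasingly solved by splitting methods. The prototype is Douglas-Rachford splitting (Lions & Mercier, 1979), which is equivalent to ADMM.

> **Algorithm 1** Douglas-Rachford for (1)
>
> **Input:** $z^0\in\mathbb R^n$ and $\hat z=A^\top(AA^\top)^{-1}b-\Pi_Lc$
>
> **for** $k=0,1,2,\dots$
>
> $\qquad x^k\leftarrow\Pi_C(z^k)$
>
> $\qquad z^{k+1}\leftarrow\Pi_Lx^k+\Pi_{L^\perp}(z^k-x^k)+\hat z$

On a nondegenerate LP the iterates eventually converge linearly, at some rate $r<1$ (Boley, 2013). Faust & Fawzi (2022) proved that $1-r^2$ is typically of order $1/(m(n-m))$ when $A$ is Gaussian, and asked about other random models.

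A result for one ensemble leaves open whether high accuracy is intrinsically expensive for these methods. Structured matrices might behave better. Solvers also *precondition*: they choose a positive diagonal matrix $D$ and work in the variable $D^{-1}x$, which replaces $A$ by $AD$ and $r$ by a new rate $r_D$. Finally, a different splitting might avoid the difficulty. This paper gives a barrier that applies to all three possibilities.

### 1.1. Contributions

Throughout, $A$ is deterministic. The remaining data follow one of three models.

- **(S) Sign-invariant.** The vectors $b,c$ are fixed and generic (Section 2.1). The box $C$ is a uniformly random orthant, conditioned on (1) having a solution.
- **(P) Planted.** Here $C=\mathbb R^n_+$, and $B$ is a uniformly random basis of $A$. We set $b=Ax^*$ and $c=\Pi_Ls^*$, where $x^*$ is supported on $B$, $s^*$ is supported off $B$, and the nonzero entries are independent and uniform on $[0,1]$.
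- **(R) Random right-hand side.** Here $C=[0,1]^n$ and $c$ is fixed and generic. The vector $b$ is uniform on the set $AC$ of all feasible right-hand sides.

For a nonzero subspace $\mathcal V\subset\mathbb R^n$, define

$$g_0(\mathcal V)=\min_{0\ne v\in\mathcal V}|\operatorname{supp}v|,\qquad g_1(\mathcal V)=\min_{0\neq v\in\mathcal V}\frac{\|v\|_1^2}{\|v\|^2}.$$

These satisfy $1\le g_1\le g_0\le\operatorname{codim}\mathcal V+1$.

**Theorem 1.1.** *Let $A\in\mathbb R^{m\times n}$ be any matrix of rank $m$. Let $\gamma>0$ satisfy $\gamma m\le g_0(L)$ in models (S) and (P), or $\gamma m\le g_1(L)$ in model (R).*

*(a) For every positive diagonal matrix $D$ and every $0<t\le\min\{\gamma m,n-m\}$,*

$$\mathbb P\left(1-r_D^2\ge\frac{t^2}{\gamma^2\,m(n-m)}\right)\le2e^{-t/12}. \tag{2}$$

*(b) In model (R), suppose also that $0<\gamma'(n-m)\le g_1(L^\perp)$. Then for every $\delta>0$,*

$$\mathbb P\left(1-r^2\le\frac{\gamma\gamma'\delta^2}{16\,m(n-m)}\right)\le\delta. \tag{3}$$

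*Remark 1.2.* In models (S) and (P) one may take $\gamma=1$ whenever $A$ is in *general position*, meaning that any $m$ columns are independent. The Gaussian model of Faust and Fawzi is a mixture of such instances of (S). A constant $\gamma$ is also available for matrices with $O(1)$ nonzero entries per column, if the sparsity pattern is a good enough expander (Sipser & Spielman, 1996).

In model (R), constant $\gamma$ and $\gamma'$ mean that $L$ and $L^\perp$ are *almost Euclidean* subspaces of $\ell_1^n$. Most subspaces have this property when $m/n$ stays away from $0$ and $1$ (Kashin, 1977). For every such matrix, (2) and (3) determine the order of $1-r^2$. They also show that no fixed preconditioner improves it by more than a constant factor.

Section 4 extends the barrier in three directions. For constant $\gamma$, the results are as follows.

1. **Preconditioners that see the data.** The gain from preconditioning is bounded by the mutual information between $D$ and the optimal basis (Theorem 4.1).
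2. **Other splittings.** Take any nonexpansive scheme that projects onto $C$ once per step and whose linear part depends only on $A$. From suitable points arbitrarily near the solution, it needs $\Omega(\sqrt{m(n-m)})$ steps to halve the error, whatever averaging or restart rule is used (Theorem 4.4).
3. **Cold starts.** In models (P) and (R), DRS and the primal-dual hybrid gradient method (PDHG), with any fixed averaging or restart schedule, need $\Omega(\sqrt{m(n-m)})$ steps from the origin to reach high accuracy (Theorem 4.7).

There is no density formula for a general matrix, so the proof of (2) is combinatorial. If two adjacent bases are both well conditioned, then one coordinate must be large in each of two associated unit vectors. This can happen for only a few of the possible pivots. A set of bases with substantial probability, however, must contain many nearby pairs. Comparing these two facts at all distances gives the exponential tail.

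### 1.2. Related work

Model (S) comes from average-case analyses of the simplex method (Adler & Berenguer, 1981; Adler & Megiddo, 1985), and its symmetry also drives the argument of Faust & Fawzi (2022). Model (P) is a fixed-matrix version of that of Todd (1991). In Todd's model with i.i.d. subgaussian entries, Xiong (2025) showed that restarted PDHG needs $O(\sqrt{mn})$ iterations per digit after identifying the basis. Our lower bound has the same order when $n-m$ is proportional to $n$. The lower bound of Applegate et al. (2023) for primal-dual methods concerns specially constructed instances.

Diagonal scaling is standard in first-order solvers (Pock & Chambolle, 2011; Applegate et al., 2021). Optimal scalings have been studied for several criteria (Giselsson & Boyd, 2017; Dadush et al., 2019; Qu et al., 2022). Theorem 1.1 covers every scaling computed from $A$.

Upper bounds on small singular values are known for matrices with independent entries (Rudelson & Vershynin, 2008; Wei, 2017; Nguyen & Vu, 2018; Tatarko, 2018; Polavarapu & Fernandez, 2026). Gregoratti & Maran (2020) treat i.i.d. rows in fixed dimension, and Huang et al. (2026) treat column subsets of certain sparse matrices. These results do not cover the bases of an arbitrary fixed matrix, or their law under (R).

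Our count over nearby pairs is in the spirit of the adversary method of Ambainis (2002), in which $\sqrt{m(n-m)}$ arises for threshold functions. The proof of (3) uses an $\ell_1$ analogue of the volume sampling calculation of Avron & Boutsidis (2013). The step from diagonal scalings to general splittings uses a theorem of Tselishchev (2025).

### 1.3. Organisation

Section 2 expresses the local rate in terms of the optimal basis. Section 3 proves a bound for a general class of distributions on bases and deduces Theorem 1.1. Section 4 contains the three extensions. Examples and supporting proofs are in the appendices.

## 2. Preliminaries

We abbreviate $d=n-m$ and $\mu=\sqrt{md}$. For $S\subseteq[n]$, let $\mathbb R^S$ be the subspace of vectors supported in $S$, and let $\Pi_S$ be the projection onto it.

### 2.1. Linear Programming

A *KKT pair* for (1) is a pair $(x,s)$ such that $x\in C$, $Ax=b$, $s\in c+L^\perp$, and $-s$ lies in the normal cone of $C$ at $x$. The fixed points of Algorithm 1 are the corresponding vectors $x-s$.

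A *basis* is an $m$-element set $B\subset[n]$ whose column submatrix $A_B$ is invertible. We write $N=[n]\setminus B$ and call $K_B=A_B^{-1}A_N$ the *tableau*. The vector $b$ is *generic* if $A_B^{-1}b$ has no zero entry for any basis. The vector $c$ is *generic* if the same holds for the reduced costs $c_N-K_B^\top c_B$.

An instance is *nondegenerate with optimal basis $B$* if it has a KKT pair with $x_i\in\operatorname{int}C_i$ for $i\in B$ and $s_i\ne0$ for $i\in N$. By complementary slackness, the KKT pair and $B$ are then unique.

### 2.2. Angles between subspaces

For a basis $B$, let $0<\sigma_1(B)\le\dots\le\sigma_m(B)$ be the singular values of the restriction of $\Pi_{L^\perp}$ to $\mathbb R^B$. Thus $\sigma_1(B)$ is the sine of the smallest angle between $\mathbb R^B$ and $L$. We write $\sigma_i^D(B)$ for the same quantities computed from $AD$, which has the same bases as $A$.

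Let $P_B$ be the oblique projection onto $\mathbb R^B$ along $L$. It vanishes on $L$, and on $L^\perp$ it inverts the restriction above. Its nonzero singular values are therefore the numbers $1/\sigma_i(B)$. Its nonzero rows form the matrix $[I\ \ K_B]$, so

$$\frac1{\sigma_1(B)}=\sqrt{1+\|K_B\|^2}=\max_{0\ne\xi\in L}\frac{\|\xi\|}{\|\xi_N\|}. \tag{4}$$

The second equality holds because $\xi\in L$ exactly when $\xi_B=-K_B\xi_N$.

### 2.3. Local Linear Convergence

Near the fixed point $z^*$ of a nondegenerate instance, $\Pi_C$ is affine with linear part $\Pi_B$. Hence, for large $k$,

$$z^{k+1}-z^*=M(z^k-z^*),\qquad M=\Pi_L\Pi_B+\Pi_{L^\perp}\Pi_N.$$

**Fact 2.1** (Bauschke et al., 2014; Faust & Fawzi, 2022, Theorem 2.8, Proposition 4.2 and Lemma B.4)**.** *The matrix $M$ is normal, its spectral radius is $r=\|\Pi_L\Pi_B\|$, and $\|(I-M)^{-1}\|=(1-r^2)^{-1/2}$.*

By Pythagoras' theorem, applied to the preconditioned problem,

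$$1-r_D^2=\sigma_1^D(B)^2. \tag{5}$$

## 3. Probabilistic Analysis

The proof of (2) uses only one property of the optimal basis: it is hard to recognise once a few random columns are added to it.

Let $\nu$ be a probability distribution on the bases. Draw $B$ from $\nu$, and form $U_j$ by adding to $B$ a uniformly random $j$-element subset of its complement. Put $\nu[U]=\sum_{B\subseteq U}\nu(B)$. For $|U|=m+j$ and $B\subseteq U$, we have

$$\mathbb P(U_j=U)=\nu[U]\Big/\binom dj,\qquad\rho_U(B):=\mathbb P(B\mid U_j=U)=\frac{\nu(B)}{\nu[U]}.$$

**Definition 3.1** (Diffuse distribution)**.** For $g>0$, the distribution $\nu$ is *$g$-diffuse* if

$$\mathbb E\sum_{B\subseteq U_j}\rho_{U_j}(B)^2\le\frac{j!}{g^j}\qquad\text{for }0\le j\le d.$$

The definition does not involve the entries of $A$, so preconditioning does not affect it. Since $U_1$ contains at most $m+1$ bases, we always have $g\le m+1$.

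**Theorem 3.2.** *Let $A$ be any matrix of rank $m$, and let $B$ have a $\gamma m$-diffuse distribution on its bases. For every integer $0\le\ell<m$ and every $0<t\le\min\{\gamma m,d\}$,*

$$\mathbb P\left(\sigma_{\ell+1}(B)\ge\frac t{\gamma\mu}\right)\le2\left(\frac{225}\gamma\right)^{\ell}e^{-t/12}.$$

The theorem applies to all three of our models.

**Proposition 3.3.** *In each model the instance is almost surely nondegenerate.*

*(i) In (S) and (P), the optimal basis is uniform over all bases, and its law is $g_0(L)$-diffuse.*

*(ii) In (R), its law is proportional to $|\det A_B|$ and is $g_1(L)$-diffuse. Given $B$, the vector $x_N^*$ is fixed and $x_B^*$ is uniform on $[0,1]^B$.*

*Proof.* See Appendix B. □

To prove Theorem 3.2 we compare pairs of bases. Let $B$ and $S$ be bases at *distance* $k=|S\setminus B|\ge1$, and put

$$H=B\cap S,\qquad U=B\cup S,\qquad J=S\setminus B.$$

The columns of $A_H$ are independent, and those of $A_U$ span $\mathbb R^m$. Hence $(L+\mathbb R^H)^\perp$ and $L\cap\mathbb R^U$ both have dimension $k$. Let the columns of $Y\in\mathbb R^{n\times k}$ and $W\in\mathbb R^{n\times k}$ be orthonormal bases of these two spaces, respectively. We choose $Y$ as a function of $H$ alone, and $W$ as a function of $U$ alone. Subscripts on $Y$ and $W$ select rows.

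**Lemma 3.4** (Exchange identity)**.** *The matrix $Y_J^\top W_J$ is invertible, and*

$$P_S-P_B=W\,(Y_J^\top W_J)^{-1}\,Y^\top.$$

*Proof.* We have $AP_S=AP_B=A$, so the range of $P_S-P_B$ lies in $L\cap\mathbb R^U$. The two projections agree on $L$ and on $\mathbb R^H$. Therefore $P_S-P_B=WXY^\top$ for some $k\times k$ matrix $X$.

The $J\times J$ block of $P_S$ is the identity, because $J\subseteq S$. That of $P_B$ is zero, because $J\cap B=\varnothing$. Thus $W_JXY_J^\top=I$, and all three factors are square. □

The next lemma bounds the number of nearby pairs of well-conditioned bases. For $\ell=0$ and $p=1$ it says that, in any collection of bases with $\sigma_1\ge\epsilon$, a member has on average at most $2\mu/\epsilon$ neighbours in the collection. The trivial bound is $\mu^2$.

**Lemma 3.5.** *Let $\mathcal G$ be the set of bases with $\sigma_{\ell+1}\ge\epsilon$, and let $f:\mathcal G\to[0,\infty)$. Let $\Phi_k$ be the sum of $f(B)f(S)$ over ordered pairs in $\mathcal G$ at distance $k$. Then for all $k,p\ge0$,*

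$$\Phi_k\le\frac{\mu^{2k}}{k!^2}\|f\|^2,\qquad\Phi_{2\ell+p}\le\frac{\mu^{4\ell}}{(2\ell)!^2}\,\frac{(2\mu/\epsilon)^p}{p!}\,\|f\|^2.$$

*Proof.* Each basis has at most $\binom mk\binom dk\le\mu^{2k}/k!^2$ bases at distance $k$. Together with $2f(B)f(S)\le f(B)^2+f(S)^2$, this gives the first bound and the case $p=0$ of the second.

Let $p\ge1$ and $k=2\ell+p$, and take $B,S\in\mathcal G$ at distance $k$. Each of $P_B$ and $P_S$ has at most $\ell$ singular values above $1/\epsilon$. By Weyl's inequality, their difference has at most $2\ell$ singular values above $2/\epsilon$. By Lemma 3.4, at least $p$ singular values of $Y_J^\top W_J$ are then at least $\epsilon/2$. Writing $\wedge^p$ for the matrix of $p\times p$ minors, we obtain

$$(\epsilon/2)^p\le\|{\wedge^p}(Y_J^\top W_J)\|\le\|{\wedge^p}Y_J\|_F\,\|{\wedge^p}W_J\|_F.$$

Multiply by $f(B)f(S)$, sum over pairs, and apply the Cauchy-Schwarz inequality:

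$$(\epsilon/2)^p\,\Phi_k\le\Big(\sum_{B,S}f(B)^2\|{\wedge^p}Y_J\|_F^2\Big)^{1/2}\Big(\sum_{B,S}f(S)^2\|{\wedge^p}W_J\|_F^2\Big)^{1/2}. \tag{6}$$

In the first sum, fix $B$. Then $S$ is determined by $H\subseteq B$, for which there are $\binom mk$ choices, and by $J\subseteq[n]\setminus B$. Fixing $H$ fixes $Y$, and the Cauchy-Binet formula gives

$$\|{\wedge^p}Y_J\|_F^2=\sum_{I\subseteq J,\,|I|=p}\det(Y_IY_I^\top),\qquad\sum_{I\subseteq[n],\,|I|=p}\det(Y_IY_I^\top)=\binom kp.$$

Each $I$ lies in at most $\binom d{2\ell}$ of the sets $J$. The first sum in (6) is therefore at most

$$\binom mk\binom kp\binom d{2\ell}\|f\|^2\le\frac{m^p}{p!}\,\frac{\mu^{4\ell}}{(2\ell)!^2}\,\|f\|^2.$$

In the second sum, fix $S$. Then $B$ is determined by $U\supseteq S$, for which there are $\binom dk$ choices, and by $J\subseteq S$. Fixing $U$ fixes $W$, so the same bound holds with $m$ and $d$ interchanged. Substituting both bounds into (6) completes the proof. □

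*Proof of Theorem 3.2.* Set

$$g=\gamma m,\qquad\epsilon=\frac t{\gamma\mu},\qquad\lambda=\frac{t^2}{16gd}\le\frac1{16}.$$

Let $\mathcal G$ be as in Lemma 3.5, and take $f=\sqrt\nu$ on $\mathcal G$. Then $\alpha:=\|f\|^2$ is the probability to be bounded. We estimate $\Phi=\sum_k\lambda^k\Phi_k$ from both sides.

*Upper bound.* Lemma 3.5 gives

$$\Phi\le\alpha\,e^{2\lambda\mu/\epsilon}\sum_{k\le2\ell}\frac{(\lambda\mu^2)^k}{k!^2}.$$

Here $2\lambda\mu/\epsilon=t/8$ and $\lambda\mu^2=(225/\gamma)(t/60)^2$. We also have $\gamma\le2$, and $\sum_ku^{2k}/k!^2\le e^{2u}$ for $u\ge0$. Hence

$$\Phi\le\alpha\,(225/\gamma)^{2\ell}\,e^{t/8+t/30}. \tag{7}$$

*Lower bound.* By the binomial theorem,

$$\lambda^{|S\setminus B|}=\sum_{U\supseteq B\cup S}\lambda^{|U|-m}(1-\lambda)^{n-|U|}.$$

Define $R(U)=\sum_{B\in\mathcal G,\,B\subseteq U}\rho_U(B)^{1/2}$. Exchanging the order of summation gives

$$\Phi=\sum_{j=0}^d\binom dj\lambda^j(1-\lambda)^{d-j}\;\mathbb E\,R(U_j)^2.$$

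For each $U$, Hölder's inequality gives

$$\sum_{B\in\mathcal G,\,B\subseteq U}\rho_U(B)\le R(U)^{2/3}\Big(\sum_{B\subseteq U}\rho_U(B)^2\Big)^{1/3}.$$

At $U=U_j$ the left side has expectation $\alpha$. A second use of Hölder's inequality, together with diffuseness, yields

$$\mathbb E\,R(U_j)^2\ge\alpha^3\,\frac{g^j}{j!}\ge\alpha^3\binom dj\Big(\frac gd\Big)^j.$$

Since $\lambda g/d=(t/4d)^2$, it follows that

$$\Phi\ge\alpha^3(1-\lambda)^d\sum_{j=0}^d\binom dj^2\Big(\frac t{4d}\Big)^{2j}\ge\frac{\alpha^3}4(1-\lambda)^d\Big(1+\frac{\sqrt3\,t}{8d}\Big)^{2d}.$$

The last step is the Cauchy-Schwarz inequality with $\sum_j(3/4)^j\le4$.

As $t\le g$, we have $(1-\lambda)^d\ge e^{-16\lambda d/15}\ge e^{-t/15}$. As $t\le d$, concavity of the logarithm shows that the final factor is at least $(1+\sqrt3/8)^{2t}\ge e^{47t/120}$. Thus

$$\Phi\ge\tfrac14\,\alpha^3\,e^{39t/120}. \tag{8}$$

Comparing (7) and (8) gives $\alpha^2\le4(225/\gamma)^{2\ell}e^{-t/6}$. □

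*Remark 3.6.* The Gaussian model has a tail of order $e^{-t^2/2}$, but an exponential tail is the best possible in general. Let $A$ be a small generic perturbation of $[I_m\ I_m]$. A fraction at least $2^{-m}$ of its bases have $1-r^2\approx1/2$, which corresponds to $t\approx m/\sqrt2$. For the unperturbed matrix, $g_0(L)=2$ and every basis has $r^2=1/2$. Some hypothesis on the kernel is therefore necessary.

### 3.1. A matching bound

**Proposition 3.7.** *If $\nu(B)$ is proportional to $|\det A_B|$, then*

$$\mathbb E\,\frac1{\sigma_1(B)}\le\frac{(m+1)(d+1)}{\sqrt{g_1(L)\,g_1(L^\perp)}}.$$

*Proof.* Write $g=g_1(L)$ and $g'=g_1(L^\perp)$. Let $|K_B|_1$ be the sum of the absolute values of the entries of $K_B$. By Cramer's rule, $\nu(B)|K_B|_1$ is the sum of $\nu(S)$ over the bases $S$ at distance one from $B$. Each basis has at most $md$ neighbours, so $\mathbb E|K_B|_1\le md$.

The rows of $[I\ \ K_B]$ lie in $L^\perp$. The Euclidean norms of the rows of $K_B$ therefore sum to at most $(m+|K_B|_1)/\sqrt{g'}$. For $\xi\in L$ with $\|\xi_N\|=1$, we deduce

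$$\sqrt g\,\|\xi\|\le\|\xi_N\|_1+\|K_B\xi_N\|_1\le\sqrt d+\frac{m+|K_B|_1}{\sqrt{g'}}\le\frac{d+1+m+|K_B|_1}{\sqrt{g'}},$$

where we used $g'\le d+1$. Now apply (4) and take expectations. □

### 3.2. Proof of Theorem 1.1

By Proposition 3.3, the law of the optimal basis is $\gamma m$-diffuse. Applying Theorem 3.2 to $AD$ with $\ell=0$, and using (5), gives (a). For (b), Proposition 3.7 gives $\mathbb E[1/\sigma_1(B)]\le4\mu/\sqrt{\gamma\gamma'}$, and (3) follows from Markov's inequality. □

## 4. A Condition Number Barrier

Faust & Fawzi (2022) interpret $1/\sigma_1(B)$ as a condition number of the LP. Theorem 3.2 says that it is usually at least of order $\gamma\mu$, in every diagonal metric. We now draw consequences for other algorithms. Throughout this section, the data follow one of our three models and $\gamma$ is as in Theorem 1.1.

### 4.1. Preconditioners that see the data

The tableau of $AD$ is $D_B^{-1}K_BD_N$. A preconditioner that knows $B$ can therefore make $r_D$ arbitrarily small. The next result bounds what can be achieved with less knowledge. Let $I(D;B)$ denote mutual information, measured in nats.

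**Theorem 4.1.** *Let $D$ be a random positive diagonal matrix, depending on the instance in any way. Then*

$$\mathbb E\min\Big\{\gamma m,\ d,\ \gamma\mu\sqrt{1-r_D^2}\Big\}\le24\big(I(D;B)+\log3\big).$$

*Proof.* Call the minimum $\tau(D,B)$. Let $D'$ be a copy of $D$ independent of $B$. By (2),

$$\mathbb E\,e^{\tau(D',B)/24}\le1+\int_0^\infty\tfrac1{24}e^{t/24}\cdot2e^{-t/12}\,dt=3.$$

The Donsker-Varadhan inequality gives $\mathbb E\,\tau(D,B)/24\le I(D;B)+\log3$. □

Suppose that $\gamma m$ and $d$ are proportional to $n$. A rate bounded away from $1$ with constant probability then requires $\Omega(n)$ bits about the optimal basis, while $n$ bits describe that basis completely. Selecting in hindsight the best of polynomially many fixed preconditioners still leaves $1-r_D^2=O(\log^2n/n^2)$ in probability.

Even knowing most of the basis gives little help.

**Proposition 4.2.** *Let $A$ be in general position, and consider model (S) or (P). Fix $Q\subseteq[n]$ and let $D$ be any function of $B\setminus Q$. Put $m'=|B\cap Q|$ and $d'=|Q\setminus B|$. For $0<t\le\min\{m',d'\}$,*

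$$\mathbb P\Big(1-r_D^2\ge\frac{t^2}{m'd'}\ \Big|\ B\setminus Q\Big)\le2e^{-t/12}.$$

*Proof.* See Appendix B. □

For example, when $m=n/2$, revealing the status of a fixed 99% of the variables changes the bound by only a constant factor.

### 4.2. Arbitrary splitting schemes

The following class resembles the frugal splittings of Ryu (2020), but its coefficients may be arbitrary matrices.

**Definition 4.3.** A *splitting scheme for $A$* consists of a finite-dimensional Euclidean space $\mathcal H$, a positive diagonal matrix $\Gamma$, and linear maps $F:\mathcal H\to\mathcal H$, $E:\mathbb R^n\to\mathcal H$ and $V:\mathcal H\to\mathbb R^n$. For every $(b,c)$, and every box $C$ occurring in the model, there must be vectors $p,q$ such that

$$T(w)=Fw+E\,\Pi_C(Vw+p)+q$$

is nonexpansive and satisfies

$$\{Vw+p:\ w\in\operatorname{Fix}T\}=\{x-\Gamma s:\ (x,s)\text{ is a KKT pair}\}. \tag{9}$$

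We place no restriction on the dimension or inner product of $\mathcal H$, or on the cost of computing $F,E,V$ from $A$. Preconditioned DRS and PDHG are examples (Appendix A).

A *run* of the scheme is any sequence with

$$w^{k+1}\in\operatorname{conv}\{w^j,\,Tw^j:\ j\le k\}.$$

The weights may be chosen adaptively. This covers averaging, Halpern anchoring and arbitrary restart rules.

**Theorem 4.4.** *Fix a splitting scheme for $A$, and let $0<t\le\min\{\gamma m,d\}$. With probability at least $1-2e^{-t/12}$, every neighbourhood of every fixed point contains a point $w^0\notin\operatorname{Fix}T$ from which all runs satisfy*

$$\operatorname{dist}(w^k,\operatorname{Fix}T)\ge\tfrac12\operatorname{dist}(w^0,\operatorname{Fix}T)\qquad\text{for all }k\le\frac{\gamma\sqrt{m(n-m)}}{8t}.$$

The proof extracts a diagonal preconditioner from the scheme. It uses the following real form of Theorem 2.2 of Tselishchev (2025).

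**Lemma 4.5.** *If $\|E(\Pi_S-\Pi_{[n]\setminus S})V\|\le2$ for every $S\subseteq[n]$, then some positive diagonal $D$ satisfies $\|ED\|\,\|D^{-1}V\|\le4$.*

*Proof.* See Appendix B. □

*Proof of Theorem 4.4.* Fix a box $C$ occurring in the model.

*Step 1: the preconditioner.* Let $S\subseteq[n]$. Choose $x\in C$ whose coordinates are interior on $S$ and endpoints off $S$. Choose $s$, nonzero exactly off $S$, with $-s$ normal to $C$ at $x$. Then $(x,s)$ is a KKT pair for $b=Ax$ and $c=s$.

By (9), this instance has a fixed point near which $T$ is affine with linear part $F+E\Pi_SV$. That linear map has norm at most $1$. Subtracting the maps for $S$ and its complement verifies the hypothesis of Lemma 4.5. The resulting matrix $D$ does not depend on the random instance.

*Step 2: lifting the kernel.* Let $\xi\in L$. Take $x\in\operatorname{int}C$, $b=Ax$ and $c=0$. Both $(x,0)$ and $(x+\eta\xi,0)$ are KKT pairs for small $\eta>0$. Subtract the corresponding fixed point equations and divide by $\eta$. This gives $w_\xi\in\mathcal H$ with

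$$Vw_\xi=\xi,\qquad w_\xi=Fw_\xi+E\xi. \tag{10}$$

*Step 3: a slow direction.* Consider a nondegenerate instance with optimal basis $B$ and a fixed point $w^*$. Put $\sigma=\sigma_1^D(B)$. By (4) applied to $AD$, there is a nonzero $\xi\in L$ with $\|\Pi_ND^{-1}\xi\|=\sigma\|D^{-1}\xi\|$.

Let $w^0=w^*+\eta w_\xi$. For small $\eta>0$, (10) gives $Tw^0-w^0=-\eta E\Pi_N\xi$, so

$$\|Tw^0-w^0\|\le\eta\sigma\|ED\|\,\|D^{-1}\xi\|.$$

The KKT pair is unique, so $V(w^0-\bar w)=\eta\xi$ for every fixed point $\bar w$. In particular $w^0$ is not fixed, and

$$\eta\|D^{-1}\xi\|\le\|D^{-1}V\|\operatorname{dist}(w^0,\operatorname{Fix}T).$$

Together these give $\|Tw^0-w^0\|\le4\sigma\operatorname{dist}(w^0,\operatorname{Fix}T)$.

*Step 4: the run.* Nonexpansiveness gives $\|Tw^j-w^0\|\le\|w^j-w^0\|+\|Tw^0-w^0\|$. By induction, every run has $\|w^k-w^0\|\le k\|Tw^0-w^0\|$. Hence

$$\operatorname{dist}(w^k,\operatorname{Fix}T)\ge(1-4k\sigma)\operatorname{dist}(w^0,\operatorname{Fix}T).$$

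By (2), $\sigma<t/(\gamma\mu)$ with the stated probability. □

*Remark 4.6.* Near the solution, averaging $k$ DRS iterates multiplies the error by $(I-M^k)(I-M)^{-1}/k$. By Fact 2.1, this halves the error once $k\ge4/\sigma_1(B)$. In model (R) with constant $\gamma$ and $\gamma'$, (3) shows that $O(\mu)$ steps suffice with high probability. Restarted DRS with no preconditioner is then locally optimal among all splitting schemes, up to a constant factor.

### 4.3. Cold starts

The bounds so far concern unfavourable starting points near the solution. We now give one that applies from the origin.

Say that an estimate $\tilde x(b,c)$ of the solution has *gain $k$* with respect to $D$ if

$$\big\|D^{-1}\big(\tilde x(b+A\Delta,c)-\tilde x(b,c)\big)\big\|\le k\,\|D^{-1}\Delta\|\qquad\text{for all }b,c,\Delta.$$

This holds for the output of $k$ steps of preconditioned DRS or PDHG, started at zero with any weights fixed in advance (Appendix A). Let $\kappa=\|D\|\|D^{-1}\|$.

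**Theorem 4.7.** *Consider model (P) or (R). Let $\ell\ge1$ be an integer such that $t:=12\ell\log(225e/\gamma)\le\min\{\gamma m,d\}$. If $\tilde x$ has gain $k$ with respect to a fixed $D$, where $0<k\le\gamma\sqrt{m(n-m)}/(2t)$, then*

$$\mathbb P\Big(\|\tilde x-x^*\|\le\frac\ell{60\,\kappa m}\Big)\le2e^{-\ell}.$$

*Proof.* See Appendix B. □

A union bound extends this to adaptive restarts. A run of length $k$ with at most $R$ data-dependent restart times follows one of at most $(k+1)^R$ schedules, so one takes $\ell$ of order $R\log(k+1)$.

## 5. Further Work

Our results do not exclude methods that rebuild their linear algebra as they learn the basis, or that extrapolate as Anderson acceleration does. Theorem 4.1 and Proposition 4.2 show how much an adaptive preconditioner must learn. It would be useful to know how quickly it can do so.

For plain DRS, the local cost per digit is at least of order $m(n-m)$, but our cold-start bound is only of order $\sqrt{m(n-m)}$. Closing this gap requires control of the iterations before the basis is identified. We also do not know whether (3) holds without the assumption on $L^\perp$.

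## References

Adler, I. and Berenguer, S. E. Random linear programs. Technical report, University of California, Berkeley, 1981.

Adler, I. and Megiddo, N. A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension. *J. ACM*, 32, 1985.

Ambainis, A. Quantum lower bounds by quantum arguments. *J. Comput. Syst. Sci.*, 64, 2002.

Applegate, D., Díaz, M., Hinder, O., Lu, H., Lubin, M., O'Donoghue, B., and Schudy, W. Practical large-scale linear programming using primal-dual hybrid gradient. *NeurIPS*, 2021.

Applegate, D., Hinder, O., Lu, H., and Lubin, M. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.*, 201, 2023.

Avron, H. and Boutsidis, C. Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.*, 34, 2013.

Bauschke, H. H., Bello Cruz, J. Y., Nghia, T. T. A., Phan, H. M., and Wang, X. The rate of linear convergence of the Douglas-Rachford algorithm for subspaces is the cosine of the Friedrichs angle. *J. Approx. Theory*, 185, 2014.

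Boley, D. Local linear convergence of the alternating direction method of multipliers on quadratic or linear programs. *SIAM J. Optim.*, 23, 2013.

Dadush, D., Huiberts, S., Natura, B., and Végh, L. A. A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. arXiv:1912.06252, 2019.

Faust, O. and Fawzi, H. Local linear convergence of Douglas-Rachford for linear programming: a probabilistic analysis. *ICML*, PMLR 162, 2022.

Giselsson, P. and Boyd, S. Linear convergence and metric selection for Douglas-Rachford splitting and ADMM. *IEEE Trans. Automat. Control*, 62, 2017.

Gregoratti, M. and Maran, D. Least singular value and condition number of a square random matrix with i.i.d. rows. arXiv:2004.06757, 2020.

He, B. and Yuan, X. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM J. Imaging Sci.*, 5, 2012.

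Huang, H., Rudelson, M., and Tikhomirov, K. Well-invertible column subsets of sparse matrices are rare. arXiv:2607.05384, 2026.

Kashin, B. S. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41, 1977.

Lions, P. L. and Mercier, B. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 16, 1979.

Nguyen, H. H. and Vu, V. H. Normal vector of a random hyperplane. *Int. Math. Res. Not.*, 2018.

Pock, T. and Chambolle, A. Diagonal preconditioning for first order primal-dual algorithms in convex optimization. *ICCV*, 2011.

Polavarapu, A. R. and Fernandez V, M. Intermediate singular values of random matrices under second-moment and anti-concentration assumptions. arXiv:2608.30722, 2026.

Qu, Z., Gao, W., Hinder, O., Ye, Y., and Zhou, Z. Optimal diagonal preconditioning. arXiv:2209.00809, 2022.

Rudelson, M. and Vershynin, R. The least singular value of a random square matrix is $O(n^{-1/2})$. *C. R. Math.*, 346, 2008.

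Ryu, E. K. Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. *Math. Program.*, 182, 2020.

Shephard, G. C. Combinatorial properties of associated zonotopes. *Canad. J. Math.*, 26, 1974.

Sipser, M. and Spielman, D. A. Expander codes. *IEEE Trans. Inform. Theory*, 42, 1996.

Tatarko, K. An upper bound on the smallest singular value of a square random matrix. arXiv:1805.05018, 2018.

Todd, M. J. Probabilistic models for linear programming. *Math. Oper. Res.*, 16, 1991.

Tselishchev, A. Rescaling of unconditional Schauder frames in Hilbert spaces and completely bounded maps. arXiv:2508.02802, 2025.

Wei, F. Upper bound for intermediate singular values of random matrices. *J. Math. Anal. Appl.*, 445, 2017.

Xiong, Z. High-probability polynomial-time complexity of restarted PDHG for linear programming. arXiv:2501.00728, 2025.

## A. Examples of Splitting Schemes

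**Preconditioned DRS.** With $L_D=\ker(AD)$, the iteration is

$$T(z)=\Pi_{L_D^\perp}z+(\Pi_{L_D}-\Pi_{L_D^\perp})D^{-1}\Pi_C(Dz)+\hat z,$$

where $\hat z$ is computed from the scaled data $(AD,b,Dc)$. It satisfies Definition 4.3 with $V=D$, $p=0$ and $\Gamma=D^2$. Replacing $b$ by $b+A\Delta$ adds $\Pi_{L_D^\perp}D^{-1}\Delta$ to $T$.

**Preconditioned PDHG.** Let $\Sigma$ be positive definite, possibly dense, with $\|\Sigma^{1/2}AD\|<1$. The iteration is

$$x^+=\Pi_C\big(x+D^2(A^\top y-c)\big),\qquad y^+=y+\Sigma\big(b-A(2x^+-x)\big).$$

It is firmly nonexpansive for the norm given by

$$\|(x,y)\|^2=\|D^{-1}x\|^2+2\langle y,Ax\rangle+\langle y,\Sigma^{-1}y\rangle$$

(Pock & Chambolle, 2011; He & Yuan, 2012). It satisfies Definition 4.3 with $V(x,y)=x+D^2A^\top y$, $p=-D^2c$ and $\Gamma=D^2$. Replacing $b$ by $b+A\Delta$ adds $(0,\Sigma A\Delta)$ to $T$.

Both maps are firmly nonexpansive, so their reflections $2T-\mathrm{Id}$ are also splitting schemes.

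**Gain.** In both examples $\|D^{-1}V\|\le1$, and the change in $T$ has norm at most $\|D^{-1}\Delta\|$. By induction, two runs from zero with the same weights differ by at most $k\|D^{-1}\Delta\|$ after $k$ steps. Since $\Pi_C$ is nonexpansive in each coordinate, the output $\Pi_C(Vw^k+p)$ has gain $k$.

## B. Proofs

*Proposition 3.3.* (i) In model (P), nondegeneracy and uniformity hold by construction.

In model (S), each basis $B$ determines $x$ with $Ax=b$ and $x_N=0$, and $s\in c+L^\perp$ with $s_B=0$. By genericity, $x+s$ has no zero entry. The pair $(x,s)$ is a KKT pair for exactly one orthant, namely the one containing $x+s$, and that instance is nondegenerate. Distinct bases give distinct orthants, by uniqueness of the optimal basis. Every solvable LP in standard form has a basis that is both primal and dual feasible. Solvable orthants are therefore in bijection with bases, which proves uniformity.

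For diffuseness, put $g=g_0(L)$. Let $U$ contain a basis and have size $m+j$ with $j\ge1$. The space $L\cap\mathbb R^U$ has dimension $j$. Its support has at least $g+j-1$ elements, since some nonzero vector in it vanishes on any $j-1$ prescribed coordinates. Deleting an element of that support from $U$ leaves a set that still contains a basis.

There are thus at least $g^j$ ordered sequences of $j$ deletions ending in a basis. So $U$ contains at least $g^j/j!$ bases. As $\rho_U$ is uniform on them, $\sum_B\rho_U(B)^2\le j!/g^j$.

(ii) We use the zonotope volume formula (Shephard, 1974): for a matrix $Z$ of full row rank with $n$ columns, the volume of $Z[0,1]^n$ is the sum of the absolute values of its maximal minors.

For a basis $B$ and $i\in N$, put $x_i=0$ if the $i$th reduced cost is positive, and $x_i=1$ if it is negative. For $b\in A_Nx_N+A_B(0,1)^B$, the instance is nondegenerate with optimal basis $B$. These parallelepipeds are disjoint and have volumes $|\det A_B|$. By the volume formula they cover $AC$ up to a null set. This gives the laws of $B$ and $x^*$.

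Now put $g=g_1(L)$. Let $U$ contain a basis and have size $m+j$, and let the columns of $W$ be an orthonormal basis of $L\cap\mathbb R^U$. Complementary maximal minors of a matrix and of a basis of its kernel are proportional up to sign. Hence $\rho_U(B)$ is proportional to $|\det W_{U\setminus B}|$. The Cauchy-Binet and volume formulae give

$$\sum_B\rho_U(B)^2=\frac{\sum_J(\det W_J)^2}{\big(\sum_J|\det W_J|\big)^2}=\operatorname{vol}\big(W^\top[-\tfrac12,\tfrac12]^n\big)^{-2}.$$

This zonotope has support function $\frac12\|Wy\|_1\ge\frac12\sqrt g\,\|y\|$. It therefore contains a ball of diameter $\sqrt g$.

Let $v_j$ be the volume of the $j$-dimensional ball of diameter one. We have $v_0=v_1=1$ and $v_j=\frac\pi{2j}v_{j-2}$, so $j!\,v_j^2\ge1$ by induction. The squared volume of the zonotope is thus at least $g^j/j!$. □

*Proposition 4.2.* Condition on $B\setminus Q$. This fixes $D$, $m'$ and $d'$, and leaves $B\cap Q$ uniform among the $m'$-element subsets of $Q$. Let the rows of $Z$ be a basis of the orthogonal complement of the columns of $A_{B\setminus Q}$. Then $A'=Z(AD)_Q$ is an $m'\times(m'+d')$ matrix in general position.

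Let $K$ be the tableau of $AD$ at $B$. Multiplying $(AD)_N=(AD)_BK$ by $Z$ shows that the tableau of $A'$ at $B\cap Q$ is a submatrix of $K$. By (4), $\sigma_1^D(B)$ is at most the corresponding quantity for $A'$. Apply Theorem 3.2 to $A'$ with $\gamma=1$ and $\ell=0$. □

*Lemma 4.5.* Let $u_i$ be the columns of $E$ and $v_i$ the rows of $V$. Choosing $S$ according to the signs of the terms gives

$$\sum_i|\langle y,u_i\rangle\langle v_i,x\rangle|\le2\|x\|\|y\|\qquad\text{for all }x,y\in\mathcal H.$$

Let $X,Y$ be positive semidefinite with trace one, and let $x\sim\mathcal N(0,X)$ and $y\sim\mathcal N(0,Y)$ be independent. For $\delta\in(0,\infty)^n$, define

$$\Psi(\delta;X,Y)=\sum_i\big(\delta_i\langle u_i,Yu_i\rangle+\delta_i^{-1}\langle v_i,Xv_i\rangle\big).$$

Then

$$\inf_\delta\Psi=2\sum_i\sqrt{\langle u_i,Yu_i\rangle\langle v_i,Xv_i\rangle}=\pi\,\mathbb E\sum_i|\langle y,u_i\rangle\langle v_i,x\rangle|\le2\pi.$$

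The function $\Psi$ is convex in $\delta$ and linear in $(X,Y)$, which ranges over a compact convex set. By Sion's minimax theorem, some $\delta$ has $\max_{X,Y}\Psi\le8$. For $D=\operatorname{diag}(\sqrt{\delta_i})$, this says $\|ED\|^2+\|D^{-1}V\|^2\le8$, which implies the claim. □

*Theorem 4.7.* Apply Theorem 3.2 to $AD$, with $\ell-1$ in place of $\ell$. Except with probability at most $e^{-\ell}$, we have $\sigma_\ell^D(B)<t/(\gamma\mu)\le1/(2k)$. Condition on such a basis $B$ and on $c$. In both models, $x_N^*$ is now fixed and $x_B^*$ is uniform on $[0,1]^B$.

By the definition of $\sigma_\ell^D$, there is an $\ell$-dimensional subspace $\mathcal V\subseteq\mathbb R^B$ with the following property. For each $v\in\mathcal V$, the vector $\Delta=D\Pi_{L_D^\perp}D^{-1}v$ satisfies

$$A\Delta=Av,\qquad\|D^{-1}\Delta\|\le\frac{\|D^{-1}v\|}{2k}.$$

Put $\varepsilon=\ell/(60\kappa m)$, and let $\Omega\subseteq[0,1]^B$ be the set of values of $x_B^*$ for which $\|\tilde x-x^*\|\le\varepsilon$. Suppose two points of $\Omega$ differ by $v\in\mathcal V$. The triangle inequality and the gain bound give

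$$\|D^{-1}v\|\le2\varepsilon\|D^{-1}\|+\tfrac12\|D^{-1}v\|.$$

Hence $\|v\|\le4\kappa\varepsilon=\ell/(15m)$.

In the ball of radius $\ell/(2m)$ about the origin of $\mathcal V$, choose a maximal set of points with pairwise distances greater than $\ell/(15m)$. By comparing volumes, it has at least $7.5^\ell$ elements. The translates of $\Omega$ by these points are disjoint, and they lie in a cube of volume $(1+\ell/m)^m\le e^\ell$. Therefore $\operatorname{vol}\Omega\le(e/7.5)^\ell\le e^{-\ell}$. Adding the two exceptional probabilities completes the proof. □
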